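# Optimal Cost Exponents for Level-set Propagation with a Noisy Convex Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a front in $\mathbb R^d$ that expands from a known $C^{1,1}$ hypersurface. Its speed depends on time, position and normal direction, and can only be evaluated with error $O(M^{-\beta})$ at cost $M$. We assume that the speed is uniformly positive, has Hölder smoothness $\alpha\ge2$, and defines a convex Hamiltonian. We prove that, up to logarithmic factors, the optimal worst-case evaluation cost of computing the entire evolution to accuracy $\varepsilon$, through corners and changes of topology, is $\varepsilon^{-\theta}$ with

$$\theta=\max\Big\{\frac1\beta+\frac{d-1}{\alpha},\ \frac{\alpha/\beta+d}{\alpha+1/2}\Big\}.$$

For Monte Carlo evaluations this is the exponent of a single static level set, although the speed has $2d$ variables. We also find the optimal exponents of non-adaptive algorithms and, for bounded errors, of deterministic algorithms. Both are strictly larger, even for exact evaluations. Finally, the arrival time at one point has an optimal exponent independent of $d$ when the cost is averaged over that point.

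## 1 Introduction

This paper determines the cost of following a level set that moves according to the equation [16]

$$\partial_tu+H(t,x,\nabla u)=0,\qquad H(t,x,p)=|p|\,V(t,x,p/|p|),\qquad t\in[0,1],\ x\in\mathbb R^d, \tag{1.1}$$

when the normal speed $V$ is available only through expensive, noisy evaluations. If $V>0$, the whole evolution is encoded in the time $T(x)$ at which the front reaches $x$. We approximate $T$ in the maximum norm.

The problem arises in multiscale simulation, where each value of the speed comes from a microscopic model [6]. Moving interfaces are also among the motivations of Croci, Haji-Ali and Powell [9], who study the static problem. If cost $M$ buys an $L^{\mathsf p}$ error $O(M^{-\beta})$, they locate one level set with cost exponent $(1+1/\mathsf p)(1/\beta+(d-1)/\alpha)$. We call the limiting value $1/\beta+(d-1)/\alpha$ the *static exponent*. For $\beta=1/2$ it is also the minimax exponent for actively learning a smooth boundary [5].

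A moving front appears to be much harder. Even the part of the domain of $V$ that the front visits has dimension $d$, and resolving $V$ there to accuracy $\varepsilon$ costs $\varepsilon^{-1/\beta-d/\alpha}$. We show that this resolution is unnecessary. Put

$$\theta(m)=\max\Big\{\frac1\beta+\frac m\alpha,\ \frac{\alpha/\beta+m+1}{\alpha+1/2}\Big\}. \tag{1.2}$$

The first entry is the maximum exactly when it is at least 2, and hence always for Monte Carlo evaluations ($\beta=1/2$).

Suppose that $V$ is uniformly positive and of class $C^\alpha$ with $\alpha\geq2$, that $H$ is convex in $p$, and that the initial front is a known compact $C^{1,1}$ boundary. We prove that the optimal exponents of the evaluation cost are as follows.

| Task | Algorithms | Exponent |
|---|---|---|
| Entire evolution | adaptive, randomized | $\theta(d-1)$ |
| Entire evolution | non-adaptive, randomized | $\theta(2d-1)$ |
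| Entire evolution | adaptive, deterministic (bounded errors) | $1/\beta+d/\alpha$ |
| One value $T(x)$, cost averaged over $x$ | adaptive, randomized | $\theta(0)$ |

The upper bounds (Theorems 3.6 and 3.8) hold for every such initial front and need no assumption on caustics. The lower bounds (Theorem 4.1) match them within a factor $\log^5(1/\varepsilon)$, already for a front that starts as a sphere. Three consequences stand out:

- With Monte Carlo evaluations, all the fronts together have the static exponent. One arrival time has, on average, the exponent 2 of a single evaluation of $V$.
- Adaptivity removes $d$ dimensions here, compared with one in [9].
- Randomization helps even for the eikonal equation $V(x)|\nabla T|=1$ with exact data. For $d=3$ and $\alpha=2$ it lowers the optimal exponent from $3/2$ to $6/5$.

The algorithm traces rays through a randomly subsampled multilevel surrogate of $H$. This surrogate may be discontinuous, non-convex and far from $H$, and the rays are only guaranteed to accuracy $O(\sqrt\varepsilon)$. The main point is that a surrogate which is homogeneous in $p$ keeps the ray error *normal to the front* at $O(\varepsilon)$, even at caustics. By convexity of $H$, this anisotropic accuracy suffices to recover $T$.

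The closest earlier results concern linear problems and ordinary differential equations. For exact evaluations, $\theta(m)$ is the exponent of Heinrich and Sindambiwe [14] for a one-dimensional integral with $m$ parameters. The randomized complexity of initial value problems is studied in [13, 10]. Those results, applied to rays, would require values of $\nabla H$ and would see only the smoothness $\alpha-1$. Our randomized telescoping sum is that of Rhee and Glynn [18], and such sums were used inside time-stepping and descent methods in [15, 17]. Recovering fronts from rays is classical [19], and taking a minimum over simple pieces is the idea of max-plus methods [11].

Pointwise solution by characteristics is developed in [7]. For one minimum-time problem with exact data, Akian, Gaubert and Liu [1] obtain the exponent $(d+1)/2$ in typical smooth cases. They count arithmetic operations, whereas we count evaluation cost, as in [9]. We know of no earlier sharp randomized complexity bound for (1.1).

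Section 2 gives the assumptions and the algorithm. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem Setup and Algorithm Overview

Let $d\geq2$. The $C^\alpha$ norm bounds the derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder seminorm, of exponent $\alpha-\lceil\alpha\rceil+1$, of the highest ones. Thus $\alpha=2$ means a Lipschitz gradient.

**Assumption 2.1.** The function $H$ is convex in $p$, and $V\ge v_0>0$. For some $\alpha\geq2$, the $C^\alpha$ norm of $H$ on $[0,1]\times\mathbb R^d\times\{1/2\le|p|\le2\}$ is at most $B$.

**Assumption 2.2.** The initial region $R_0$ is known. It is the closure of a bounded open set with $C^{1,1}$ boundary $\Gamma$ and outer unit normal $\mathbf n$.

**Assumption 2.3.** A call at $(t,x,\nu)$ with cost $M\geq1$ returns an independent draw $\tilde V$ from a law that depends only on $(t,x,\nu,M)$, and

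$$\mathbb E|\tilde V-V(t,x,\nu)|\le\sigma M^{-\beta}.$$

Here $\sigma>0$ and $\beta\in(0,\infty]$. The case $\beta=\infty$ means exact evaluation at unit cost.

**Remark 2.4.** Evaluations may be biased. Monte Carlo averages of samples with bounded variance give $\beta=1/2$. We say that the errors are *bounded* if $|\tilde V-V|\le\sigma M^{-\beta}$ holds surely. Convexity is automatic when $V$ does not depend on $\nu$.

The *work* $W$ of an algorithm is the total cost of its calls. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $d,\alpha,\beta,\sigma,B,v_0$ and $R_0$, all of which are known.

We use the control description of (1.1). The function $H(t,x,\cdot)$ is the support function of a compact convex set $K(t,x)$. For $p\neq0$ we have $H_p\in K$ and $p\cdot H_p=H$. A Lipschitz curve is *admissible* if $y(0)\in R_0$ and $\dot y\in K(t,y)$ almost everywhere. The positions of admissible curves at time $t$ form a compact set $R_t$. This is the set $\{u(t,\cdot)\le0\}$ for the viscosity solution of (1.1) [3]. Define

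$$T(x)=\min\big(\{t:x\in R_t\}\cup\{1\}\big).$$

Since $K$ contains the ball of radius $v_0$ about the origin, $T$ is $v_0^{-1}$-Lipschitz.

Write $\mathcal FG=(G_p,-G_x)$. The *ray* with label $a\in\Gamma$ is the solution $Z_a=(X_a,P_a)$ of

$$\dot Z_a=\mathcal FH(t,Z_a),\qquad Z_a(0)=(a,\mathbf n(a)). \tag{2.1}$$

The curve $X_a$ is admissible. Since $|H_p|\le B$ and $|H_x|\le B|p|$, we have $|X_a-a|\le B$ and $e^{-B}\le|P_a|\le e^B$. Let $D$ be a cube with integer vertices that contains the $(B+1)$-neighbourhood of $R_0$, and put

$$\Omega=D\times\{e^{-B}/2\le|p|\le2e^B\}.$$

All rays stay a fixed distance inside $\Omega$. The field $\mathcal FH$ is Lipschitz on $[0,1]\times\Omega$, so Gronwall's inequality gives

$$|Z_a(t)-Z_b(s)|\lesssim|a-b|+|t-s|. \tag{2.2}$$

### 2.1 Local Approximation

Fix a tolerance $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant, and a confidence parameter $\lambda\geq\log(1/\varepsilon)\geq1$. Let $h_\ell=2^{-\ell}$, and let $L$ be the first level with $h_L^\alpha\le\varepsilon$. Then $L\lesssim\lambda$. Because $\alpha\geq2$,

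$$h_\ell\geq\sqrt\varepsilon/2\qquad(0\le\ell\le L). \tag{2.3}$$

Let $Q$ be the surface of $[-1,1]^d$. Let $U_\ell$ be the tessellation of $[0,1]\times D\times Q$ into $2d$-dimensional dyadic cubes of side $h_\ell$. The cells that share a time interval form a *slab*.

On each cell we interpolate $H$ on a fixed, rescaled tensor grid, with degree $\lceil\alpha\rceil-1$ in each variable. The value at a node $(t,x,p)$ is $|p|$ times the median of $J$ calls at $(t,x,p/|p|)$, each of cost

$$M_\ell=\max\{1,(4\sigma h_\ell^{-\alpha})^{1/\beta}\}.$$

Let $G_\ell$ be the extension of this piecewise polynomial that is positively homogeneous of degree one in $p$. A fixed rule assigns each point on a cell boundary to one cell, with slabs half-open in time. Derivatives are taken within the assigned cell, and $\nabla$ denotes the gradient in $(x,p)$.

**Proposition 2.5.** For a suitable odd $J\asymp\lambda$, with probability at least $1-e^{-\lambda}/2$,

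$$|G_\ell-H|+h_\ell|\nabla(G_\ell-H)|\lesssim h_\ell^\alpha\quad\text{on }[0,1]\times\Omega,\quad 0\le\ell\le L. \tag{2.4}$$

*Proof.* By Markov's inequality, a call has error at most $h_\ell^\alpha$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-J/8}$. There are $O(h_L^{-2d})=O(e^{d\lambda})$ nodes, so a union bound covers all of them. The usual approximation and stability estimates for polynomial interpolation give (2.4) on each cell, and homogeneity extends it to $\Omega$. ∎

### 2.2 The Adaptive Algorithm

Let $\tau=1/\lceil1/\varepsilon\rceil$ and $t_k=k\tau$, and put

$$\omega_\ell=\lambda^3h_\ell^{2\alpha}\varepsilon^{-2},\qquad q_\ell=\min\{1,\tau\omega_\ell\}.$$

Then $1=q_0\geq q_1\geq\dots\geq q_L$. Draw independent uniform variables $\xi_k\in[0,1]$ for $0\le k<1/\tau$. Level $\ell$ is *active* at step $k$ if $\xi_k\le q_\ell$. The surrogate

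$$\hat G_k=G_0+\sum_{\ell=1}^L\frac{\mathbb 1_{\xi_k\le q_\ell}}{q_\ell}(G_\ell-G_{\ell-1})$$

involves only the active levels, and its mean over $\xi_k$ is $G_L$.

The computed ray $\hat Z_{a,k}=(\hat X_{a,k},\hat P_{a,k})$ is given by

$$\hat Z_{a,k+1}=\hat Z_{a,k}+\tau\,\mathcal F\hat G_k(t_k,\hat Z_{a,k}),\qquad\hat Z_{a,0}=(a,\mathbf n(a)). \tag{2.5}$$

It is stopped if it leaves $\Omega$. To each computed point we attach the *plate*

$$\Pi_{a,k}=\big\{x:\ |x-\hat X_{a,k}|\le A\sqrt\varepsilon,\ \ |\hat P_{a,k}\cdot(x-\hat X_{a,k})|\le A\varepsilon\big\},$$

where the constant $A$ is fixed in Lemma 3.5.

**Algorithm 1** (Adaptive propagation of a level set).

1. Choose a maximal $\sqrt\varepsilon$-separated set $\Gamma_\varepsilon\subset\Gamma$. It has $O(\varepsilon^{-(d-1)/2})$ points.
2. Draw the variables $\xi_k$, which are shared by all rays.
3. Compute (2.5) for every $a\in\Gamma_\varepsilon$. Evaluate the nodes of a cell only when that cell is first needed, and store the values.
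4. Return $\hat T=0$ on $R_0$, and elsewhere
$$\hat T(x)=\min\big(\{t_k:x\in\Pi_{a,k}\text{ for some }a\}\cup\{1\}\big).$$

The *non-adaptive variant* evaluates in advance every cell of every level-$\ell$ slab that contains a step at which level $\ell$ is active. The *deterministic variant*, for bounded errors, takes $J=1$ and all $q_\ell=1$.

By Assumption 2.3, we may suppose in the analysis that all nodal values are drawn beforehand, independently of the $\xi_k$, and are paid for only when read.

## 3 Complexity Analysis

Call the computed ray with label $a$ *accurate* if it is never stopped and, for all $k$,

$$|\hat Z_{a,k}-Z_a(t_k)|\le C_*\sqrt\varepsilon,\qquad|P_a(t_k)\cdot(\hat X_{a,k}-X_a(t_k))|\le C_*\varepsilon. \tag{3.1}$$

The constant $C_*$ is fixed in Proposition 3.3. We first bound the work when the rays are accurate. We then show that they are accurate with high probability, and that accurate rays determine $T$.

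### 3.1 Work Analysis

**Lemma 3.1.** Let $\mathcal E$ be the event that all traced rays are accurate. Then

$$\mathbb E[W\mathbb 1_{\mathcal E}]\lesssim\lambda^5\varepsilon^{-\theta(m)},$$

where $m=d-1$ for Algorithm 1, $m=2d-1$ for its non-adaptive variant, and $m=0$ if only one ray is traced. In every case $W\lesssim\lambda\varepsilon^{-d-1/\beta}$ surely.

*Proof.* A cell of level $\ell$ costs $O(\lambda h_\ell^{-\alpha/\beta})$. Summing over all cells and using (2.3) gives the last claim.

We show that on $\mathcal E$ only $O(h_\ell^{-m})$ cells are read in each level-$\ell$ slab. For $m=2d-1$ this is the size of the whole slab. For $m=d-1$, let the slab start at time $s$, and let $b$ range over a maximal $h_\ell$-separated subset of $\Gamma$. By (2.2), (2.3) and (3.1), each point computed during the slab lies within $O(h_\ell)$ of one of the $O(h_\ell^{1-d})$ points $Z_b(s)$. Radial projection onto $Q$ is Lipschitz on $\Omega$, so each $b$ accounts for $O(1)$ cells. For a single ray, one $b$ suffices.

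Level $\ell$ has $h_\ell^{-1}$ slabs, and the expected number of steps at which it is active is $q_\ell/\tau\le\omega_\ell$. Therefore

$$\mathbb E[W\mathbb 1_{\mathcal E}]\lesssim\lambda^4\sum_{\ell=0}^Lh_\ell^{-m-\alpha/\beta}\min\{h_\ell^{-1},h_\ell^{2\alpha}\varepsilon^{-2}\}.$$

The two entries of the minimum agree at $h_*=\varepsilon^{1/(\alpha+1/2)}$. As a function of $h$, the summand decreases on $[h_*,1]$ and is a pure power on $[h_L,h_*]$. Its maximum is thus attained at $h_L$ or $h_*$, and these two values give the two exponents in (1.2). There are $O(\lambda)$ summands. ∎

### 3.2 Error Analysis

The following consequence of homogeneity is a form of Fermat's principle.

**Lemma 3.2.** Let $z=(x,p)$ lie on a ray at time $t$, and let $z'=(x',p')$ with $p'\neq0$. Then

$$\big|p\cdot\big(H_p(t,z')-H_p(t,z)\big)-H_x(t,z)\cdot(x'-x)\big|\lesssim|z'-z|^2.$$

*Proof.* Omit $t$. By the identity $p\cdot H_p=H$, used at $z$ and at $z'$, the expression equals

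$$\big[H(z')-H(z)-\nabla H(z)\cdot(z'-z)\big]-\big(H_p(z')-H_p(z)\big)\cdot(p'-p).$$

If $|z'-z|\le e^{-B}/2$, then $\nabla H$ is Lipschitz on the segment $[z,z']$, and both terms are quadratic. Otherwise the original expression is $O(1+|z'-z|)$, which suffices. ∎

**Proposition 3.3.** For a suitable constant $C_*$, each computed ray is accurate with probability at least $1-e^{-\lambda}$. In the deterministic variant with bounded errors, it is always accurate.

*Proof.* Condition on nodal values that satisfy (2.4), and drop the label $a$. Write $\hat G_k=G_L+\Delta_k$, where

$$\Delta_k=\sum_{\ell:\,q_\ell<1}\Big(\frac{\mathbb 1_{\xi_k\le q_\ell}}{q_\ell}-1\Big)(G_\ell-G_{\ell-1}).$$

The function $\Delta_k$ has mean zero and is independent of the earlier steps. Define

$$\|E\|=\sup_{[0,1]\times\Omega}\big(|E|+\sqrt\varepsilon\,|\nabla E|\big).$$

By (2.3) and (2.4), $\|G_\ell-H\|\lesssim h_\ell^\alpha$. In particular $\|G_L-H\|\lesssim\varepsilon$. Since $q_\ell=\tau\omega_\ell$ in every term of $\Delta_k$, the triangle and Minkowski inequalities give

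$$\tau\|\Delta_k\|\lesssim\sum_{\ell\le L}\frac{h_\ell^\alpha}{\omega_\ell}\lesssim\frac\varepsilon\lambda,\qquad\tau\,\mathbb E\big[\|\Delta_k\|^2\big]^{1/2}\lesssim\sqrt\tau\sum_{\ell\le L}\frac{h_\ell^\alpha}{\sqrt{\omega_\ell}}\lesssim\varepsilon\sqrt{\frac\tau\lambda}.$$

We use Freedman's inequality [12]. If martingale differences $Y_k$ are bounded by $b$ and their conditional variances sum to at most $v$, then

$$\mathbb P\Big(\max_n\Big|\sum_{k<n}Y_k\Big|\geq r\Big)\le2\exp\Big(-\frac{r^2}{2(v+br)}\Big).$$

When $|Y_k|\lesssim\tau\|\Delta_k\|$ for the $1/\tau$ steps, we may take $b\lesssim\varepsilon/\lambda$ and $v\lesssim\varepsilon^2/\lambda$. Hence, except with probability $e^{-\lambda}/(4d+2)$,

$$\max_n\Big|\sum_{k<n}Y_k\Big|\lesssim\varepsilon. \tag{3.2}$$

We apply this to $2d+1$ martingales, whose increments are set to zero once the ray is stopped.

*Step 1: the full error.* Let $e_k=\hat Z_k-Z(t_k)$. While $\hat Z_k\in\Omega$,

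$$e_{k+1}-e_k=\tau\big[\mathcal FH(t_k,\hat Z_k)-\mathcal FH(t_k,Z(t_k))\big]+\tau\mathcal F(G_L-H)+\tau\mathcal F\Delta_k+O(\tau^2), \tag{3.3}$$

where omitted arguments are $(t_k,\hat Z_k)$. The first two terms are $O(\tau|e_k|)$ and $O(\tau\sqrt\varepsilon)$. Apply (3.2) to the $2d$ components of $\sqrt\varepsilon\,\tau\mathcal F\Delta_k$. The partial sums of the third term are then $O(\sqrt\varepsilon)$.

The discrete Gronwall inequality now gives $|e_k|\le C_1\sqrt\varepsilon$, up to and including the first exit from $\Omega$. If $\varepsilon_0$ is small, it follows that no exit occurs.

*Step 2: the normal error.* Let $e_k^x=\hat X_k-X(t_k)$ and $g_k=P(t_k)\cdot e_k^x$. Then $g_0=0$ and

$$g_{k+1}-g_k=\big(P(t_{k+1})-P(t_k)\big)\cdot e_k^x+P(t_{k+1})\cdot(e_{k+1}^x-e_k^x).$$

Suppose that $|e_k|\le C_1\sqrt\varepsilon$, and substitute (2.1) and (3.3). The terms involving only $H$ add up to $\tau$ times the expression in Lemma 3.2, plus $O(\tau^2)$. They are therefore $O(\tau\varepsilon)$.

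The remaining terms are $\tau P(t_{k+1})\cdot E_p(t_k,\hat Z_k)$, for $E=G_L-H$ and $E=\Delta_k$. Both functions are homogeneous of degree one in $p$, so $\hat P_k\cdot E_p=E$. Consequently

$$|P(t_{k+1})\cdot E_p|\le|E|+|P(t_{k+1})-\hat P_k|\,|E_p|\lesssim\|E\|.$$

Thus $g_{k+1}-g_k=Y_k+O(\tau\varepsilon)$, where

$$Y_k=\tau\,P(t_{k+1})\cdot\partial_p\Delta_k(t_k,\hat Z_k)\,\mathbb 1_{|e_k|\le C_1\sqrt\varepsilon}.$$

These are martingale differences with $|Y_k|\lesssim\tau\|\Delta_k\|$. On the event of Step 1, one more application of (3.2) gives $\max_k|g_k|\lesssim\varepsilon$.

Together with Proposition 2.5, the failure probabilities sum to at most $e^{-\lambda}$. In the deterministic variant, (2.4) holds surely and $\Delta_k=0$. ∎

We next relate exact rays to the front. Part (iii) below is a version of the interior sphere property of reachable sets [4].

**Lemma 3.4.** For all $a,b\in\Gamma$, $t\in[0,1]$ and $x\in\mathbb R^d$, the following hold.

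(i) $|P_a(t)\cdot(X_b(t)-X_a(t))|\lesssim|a-b|^2$.

(ii) If $0<T(x)<1$, then some ray passes through $x$ at time $T(x)$.

(iii) $T(x)\le t+C\big(|P_a(t)\cdot(x-X_a(t))|+|x-X_a(t)|^2\big)$.

*Proof.* (i) At $t=0$ the bound holds because $\Gamma$ is $C^{1,1}$. By Lemma 3.2 and (2.2), the time derivative of $P_a\cdot(X_b-X_a)$ is $O(|a-b|^2)$.

(ii) We use the Hamiltonian form of the maximum principle [8, §3.2], which applies because $K$ is Lipschitz with compact convex values. Suppose that $y$ minimizes $g(y(s))$ among admissible curves on $[0,s]$, with $g\in C^1$. Then there is an absolutely continuous $P$ such that $(-\dot P,\dot y)$ lies in the generalized gradient of $H(t,\cdot,\cdot)$ at $(y,P)$ almost everywhere, $P(s)=-\nabla g(y(s))$, and $P(0)$ lies in the normal cone to $R_0$ at $y(0)$.

Take $0<s<T(x)$ and $g=|\cdot-x|^2/2$. Since $x\notin R_s$, we have $P(s)\neq0$. Where $P\neq0$, the inclusion reduces to the differential equation in (2.1), and $|\dot P|\le B|P|$. Hence $P$ never vanishes. It follows that $b=y(0)$ lies in $\Gamma$ and that $P(0)$ is a positive multiple of $\mathbf n(b)$. By homogeneity $y=X_b$, so

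$$|X_b(s)-x|=\operatorname{dist}(x,R_s)\le B\,(T(x)-s).$$

Let $s\uparrow T(x)$, and use (2.2) and the compactness of $\Gamma$.

(iii) Denote the bracket by $\delta$. The vector field $f(s,y)=H_p(s,y,P_a(s))$ takes values in $K(s,y)$, is Lipschitz in $y$, and has $X_a$ as an integral curve. Let $y$ be its integral curve with $y(t)=x$, and put $e=y-X_a$. Then $|e(s)|\lesssim|e(t)|$ on $[0,t]$.

Lemma 3.2 with $z'=(y,P_a)$ gives $\frac{d}{ds}(P_a\cdot e)=O(|e(t)|^2)$. Hence $|\mathbf n(a)\cdot e(0)|+|e(0)|^2\lesssim\delta$. The set $R_0$ contains a ball of fixed radius $r_0$ tangent to $\Gamma$ at $a$, so

$$\operatorname{dist}(y(0),R_0)\le|\mathbf n(a)\cdot e(0)|+\frac{|e(0)|^2}{2r_0}\lesssim\delta.$$

The integral curve of $f$ that starts at a nearest point of $R_0$ is admissible, and at time $t$ it is within $O(\delta)$ of $x$. Since $T$ is Lipschitz, the claim follows. ∎

**Lemma 3.5.** Let $A$ be a sufficiently large constant, and suppose that the computed ray with label $a$ is accurate.

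(a) If $x\in\Pi_{a,k}$, then $T(x)\le t_k+C\varepsilon$.

(b) If $x=X_b(t)$ with $|a-b|\le\sqrt\varepsilon$ and $t_k\le t<t_{k+1}$, then $x\in\Pi_{a,k}$.

*Proof.* Write $(X,P)=Z_a(t_k)$ and $(\hat X,\hat P)=\hat Z_{a,k}$. By (3.1),

$$\big|\hat P\cdot(x-\hat X)-P\cdot(x-X)\big|=\big|(\hat P-P)\cdot(x-\hat X)-P\cdot(\hat X-X)\big|\lesssim\sqrt\varepsilon\,|x-\hat X|+\varepsilon. \tag{3.4}$$

In case (a), it follows from (3.1) and (3.4) that

$$|x-X|\lesssim\sqrt\varepsilon,\qquad|P\cdot(x-X)|\lesssim\varepsilon, \tag{3.5}$$

and Lemma 3.4(iii) applies. In case (b), the bounds (3.5) follow from (2.2), Lemma 3.4(i) and $|x-X_b(t_k)|\le B\tau$, with constants independent of $A$. Then (3.1) and (3.4) place $x$ in the plate when $A$ is large. ∎

### 3.3 Total Complexity

From now on take $\lambda=(2d+1/\beta)\log(1/\varepsilon)$.

**Theorem 3.6.** Let Assumptions 2.1–2.3 hold, and let $\varepsilon\le\varepsilon_0$. With probability at least $1-\varepsilon$, Algorithm 1 satisfies

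$$T(x)-C\varepsilon\le\hat T(x)\le T(x)\qquad\text{for all }x\in\mathbb R^d. \tag{3.6}$$

Its expected work is $O\big(\varepsilon^{-\theta(d-1)}\log^5(1/\varepsilon)\big)$.

The same holds for the non-adaptive variant, with $\theta(2d-1)$ in place of $\theta(d-1)$. For bounded errors, the deterministic variant always satisfies (3.6) and has work $O(\varepsilon^{-1/\beta-d/\alpha})$.

*Proof.* By Proposition 3.3, $\mathbb P(\mathcal E^c)\lesssim\varepsilon^{-(d-1)/2}e^{-\lambda}$, which is at most $\varepsilon$ for small $\varepsilon$.

On $\mathcal E$, Lemma 3.5(a) gives the first inequality in (3.6). The second is trivial when $T(x)\in\{0,1\}$. Otherwise Lemma 3.4(ii) gives $x=X_b(T(x))$ for some $b$. There is a label $a\in\Gamma_\varepsilon$ within $\sqrt\varepsilon$ of $b$, and Lemma 3.5(b) yields $\hat T(x)\le T(x)$.

Lemma 3.1 bounds the work on $\mathcal E$, and its sure bound shows that $\mathcal E^c$ contributes $O(1)$. By the cell count in its proof, the deterministic variant reads $O(h_\ell^{-d})$ cells at level $\ell$. Each costs $O(h_\ell^{-\alpha/\beta})$, and the finest level dominates the sum. ∎

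**Remark 3.7.** Rescaling $\varepsilon$ removes the constant in (3.6). For all $t<1-C\varepsilon$ simultaneously, (3.6) gives $R_t\subset\{\hat T\le t\}\subset R_{t+C\varepsilon}$. By Lemma 3.4(ii), the set $R_{t+C\varepsilon}\setminus R_t$ lies in a Lipschitz image of $\Gamma\times[t,t+C\varepsilon]$. The misclassified volume, which is the error measure of [9], is therefore $O(\varepsilon)$ at each such time.

### 3.4 A Single Arrival Time

**Theorem 3.8.** Let Assumptions 2.1–2.3 hold, and let $\varepsilon\le\varepsilon_0$. There is an algorithm which, for every $x\in D$, returns $T(x)$ with error $O(\varepsilon)$ with probability at least $1-\varepsilon$. Its work $W(x)$ satisfies

$$\int_D\mathbb E[W(x)]\,dx\lesssim\varepsilon^{-\theta(0)}\log^5(1/\varepsilon).$$

*Proof.* Let $\varepsilon_j=4^j\varepsilon$, and let $j_0$ be the largest index with $\varepsilon_{j_0}\le\varepsilon_0$. The algorithm runs through the stages $j=j_0,\dots,0$. Its first candidates are the $O(1)$ labels in $\Gamma_{\varepsilon_{j_0}}$.

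At stage $j$, trace each candidate separately, with tolerance $\varepsilon_j$, confidence parameter $\lambda$ and fresh randomness. Keep a label if $x$ lies in one of its plates. The next candidates are the points of $\Gamma_{\varepsilon_{j-1}}$ within $2\sqrt{\varepsilon_j}$ of a kept label. After stage 0, apply step 4 of Algorithm 1 to the plates of that stage.

For the analysis, suppose that all labels of all stages are traced in advance. There are $O(\varepsilon^{-(d-1)/2})$ of them. The event $\mathcal E$ that all are accurate does not depend on $x$, and $\mathbb P(\mathcal E^c)\lesssim\varepsilon^{-(d-1)/2}e^{-\lambda}$.

Suppose that $\mathcal E$ holds and that $x=X_b(T(x))$ with $0<T(x)<1$. Let $a_j\in\Gamma_{\varepsilon_j}$ be nearest to $b$. If $a_j$ is a candidate, Lemma 3.5(b) shows that it is kept. Then $a_{j-1}$ is a candidate, because $|a_{j-1}-a_j|\le2\sqrt{\varepsilon_j}$. By induction $a_0$ is traced, and the error bound follows as in Theorem 3.6.

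On $\mathcal E$, by (2.2) and (3.1), a label $a$ is a candidate at a stage $j<j_0$ only if $x$ lies within $O(\sqrt{\varepsilon_j})$ of the curve $X_a([0,1])$. This tube has volume $O(\varepsilon_j^{(d-1)/2})$, and the stage has $O(\varepsilon_j^{-(d-1)/2})$ labels. Lemma 3.1 with $m=0$ therefore gives

$$\int_D\mathbb E[W(x)\mathbb 1_{\mathcal E}]\,dx\lesssim\sum_j\lambda^5\varepsilon_j^{-\theta(0)}\lesssim\lambda^5\varepsilon^{-\theta(0)}.$$

Finally, $W(x)\lesssim\lambda\varepsilon^{-(d-1)/2-d-1/\beta}$ surely, so $\mathcal E^c$ contributes $O(\lambda\varepsilon)$. ∎

## 4 Lower Bounds

A general algorithm chooses its calls, and when to stop, from a random seed and the earlier answers. It is *non-adaptive* if its calls and their costs depend only on the seed. It is *deterministic* if there is no seed.

An algorithm is *$\varepsilon$-correct* if, for every input satisfying Assumptions 2.1 and 2.3, its error is at most $\varepsilon$ with probability at least $9/10$. Its *cost* is the supremum of its expected work over these inputs.

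**Theorem 4.1.** Let $R_0$ be the closed unit ball, let $v_0\le1/2$, and let $B$ exceed a constant depending on $d$ and $\alpha$. For small $\varepsilon$, the cost of an $\varepsilon$-correct algorithm is at least a constant times

(a) $\varepsilon^{-\theta(d-1)}$, if it approximates $T$ in the maximum norm;

(b) $\varepsilon^{-\theta(2d-1)}$, if it does so non-adaptively;

(c) $\varepsilon^{-1/\beta-d/\alpha}$, if it does so deterministically;

(d) $\varepsilon^{-\theta(0)}$, if it approximates $T(x)$ for each given $x\in D$ and the work is averaged over $x$.

All four bounds hold already for bounded errors, and (a), (c) and (d) hold for speeds that depend only on $x$. If $\beta=1/2$, then (a), (b) and (d) also hold for centred Gaussian errors of variance $\sigma^2/M$.

*Proof.* We use bump functions with unknown coefficients, following Bakhvalov [2]. Fix a smooth $\chi\geq0$ with compact support in $(0,1)$ and integral 1. Fix a smooth $\phi:\mathbb R^d\to[0,1]$ that is supported in the unit ball and equals 1 on the ball of radius $1/2$.

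For a large integer $n$, let $h=1/(4n)$. Choose $I\asymp h^{1-d}$ unit vectors $\nu_i$ that are $3h$-separated, and put $\varphi_i(\nu)=\phi((\nu-\nu_i)/h)$. For an array $s=(s_{ij})$ with entries in $\{0,\pm1\}$, define

$$\psi_s(r,\nu)=\eta h^\alpha\sum_{i=1}^I\sum_{j=0}^{n-1}s_{ij}\,\varphi_i(\nu)\,\chi\Big(\frac{r-1/4}h-j\Big),\qquad S_i=\sum_js_{ij},$$

where $\eta>0$ is a small constant. The $nI$ bumps have disjoint supports, all with $1/4<r<1/2$. Derivatives of order $k$ are $O(\eta h^{\alpha-k})$, so the $C^\alpha$ norm of $\psi_s$ is $O(\eta)$.

*Step 1: speeds that depend only on $x$.* The speeds

$$V_s(x)=\big(1-\psi_s(|x|-1,x/|x|)\big)^{-1}$$

satisfy Assumption 2.1. Radial motion reaches a point with $|x|\geq1$ at time

$$w(x)=|x|-1-\int_0^{|x|-1}\psi_s(r,x/|x|)\,dr.$$

The radial derivative of $w$ is $1/V_s$. Its tangential gradient is $O(h^\alpha S_*)$, where $S_*=\max_{i,k}|\sum_{j\le k}s_{ij}|$. Thus, outside $R_0$, the function $w$ grows along admissible curves at rate at most $V_s|\nabla w|\le1+Ch^{2\alpha}S_*^2$. On the shell $3/2\le|x|\le7/4$, where $w<1$, we obtain

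$$w-Ch^{2\alpha}S_*^2\le T\le w,\qquad w(\rho\nu_i)=\rho-1-\eta h^{\alpha+1}S_i. \tag{4.1}$$

Let $C_2h^\alpha$ bound $|V_s-V_0|$ for all $s$. Call an evaluation *cheap* if $\beta<\infty$ and $\sigma M^{-\beta}\geq C_2h^\alpha$, and *expensive* otherwise. Let cheap calls return $V_0$ and expensive calls return $V_s$. These errors are bounded, and an expensive call costs $\gtrsim h^{-\alpha/\beta}$.

Let $N$ be the number of expensive calls that fall in the support of a bump. Each of these reveals at most one entry of $s$, and the other calls reveal nothing.

*Step 2: one hidden row.* Take the largest $n$ with $\eta h^\alpha\geq20\varepsilon$, so that $h\asymp\varepsilon^{1/\alpha}$. Compare $s=0$ with the array that has ones in row $i$ and zeros elsewhere. By (4.1), their values of $T(3\nu_i/2)$ differ by at least $\eta h^\alpha/4\geq5\varepsilon$.

Run the algorithm on both arrays with the same seed. With probability at least $4/5$ both runs succeed, and then they must differ. This requires an expensive call in row $i$ during the run with $s=0$. Summing over the rows gives

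$$\mathbb E N\gtrsim I\qquad\text{for }s=0. \tag{4.2}$$

The cost is therefore $\gtrsim Ih^{-\alpha/\beta}$, which gives the first exponent in $\theta(d-1)$.

For Gaussian errors, the chain rule bounds the relative entropy of the first run with respect to the second. The bound is $Ch^{2\alpha}$ times the expected cost spent in row $i$ when $s=0$. The two runs have total variation distance at least $4/5$, so Pinsker's inequality makes that cost $\gtrsim h^{-2\alpha}$. The expected cost spent in the bumps is again $\gtrsim Ih^{-2\alpha}$. For $\beta=1/2$ the first exponent is the larger one, so the Gaussian case needs nothing more.

Now suppose that a deterministic algorithm has $N\le nI/2$ for $s=0$. Some row has at least $n/2$ unrevealed entries. Setting these to 1 changes no answer, but lowers an arrival time by at least $5\varepsilon/2$. This contradicts correctness. Hence $N>nI/2$, which proves (c).

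*Step 3: random signs.* Take instead the largest $n$ with $\eta h^{\alpha+1}\sqrt n\geq40\varepsilon$, so that $h\asymp\varepsilon^{1/(\alpha+1/2)}$. Let the $s_{ij}$ be independent uniform signs. By Hoeffding's inequality and a union bound, $S_*\le n^{2/3}$ with probability $1-o(1)$.

In that case the remainder in (4.1) is $O(h^{2\alpha-4/3})$. This is $o(h^{\alpha+1/2})$ because $\alpha\geq2$. A correct algorithm thus determines every $S_i$ to within $\sqrt n/20$, with probability at least $9/10-o(1)$.

If $N\le nI/2$, some row has at least $n/2$ unrevealed signs. Given the seed and the revealed entries, these signs are independent and uniform. Their sum takes each value with probability at most $\sqrt{2/n}$, and its values are spaced by 2. For large $n$, it therefore lies in any prescribed interval of length $\sqrt n/10$ with probability at most $1/10$.

It follows that $\mathbb P(N>nI/2)\geq4/5-o(1)$, and so

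$$\mathbb EN\gtrsim nI\qquad\text{for random }s. \tag{4.3}$$

The cost is $\gtrsim nIh^{-\alpha/\beta}$, which gives the second exponent in $\theta(d-1)$. This proves (a).

*Step 4: a single arrival time.* Repeat Steps 1–3 with $I=1$ and $\varphi_1\equiv1$. Then (4.1) holds in every direction, so (4.2) and (4.3) hold for every target $x$ in the shell. The inputs and their distribution do not depend on $x$. Integrating over the shell proves (d).

*Step 5: non-adaptive algorithms.* For $c\in\mathbb R^d$ with $|c|\le1/4$, consider

$$V_{c,s}(t,x,\nu)=1+c\cdot\nu+\psi_s(t,\nu)\,\phi\Big(\frac{x-tc-(1+t)\nu}h\Big).$$

On $|p|=1$ the Hessian of $|p|$ is $\mathrm{Id}-pp^{\mathsf T}$. The homogeneous extension of the last term has a Hessian in $p$ that annihilates $p$ and has norm $O(\eta h^{\alpha-2})$. For small $\eta$ the Hamiltonian is therefore convex, and Assumption 2.1 holds. The same is true if the displayed cutoff $\phi$ is omitted.

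Without the cutoff, the speed does not depend on $x$, and the rays are

$$P\equiv\nu,\qquad X(t)=tc+(1+t)\nu+O(\eta h^{\alpha-1}).$$

Since $\alpha\geq2$ and $\eta$ is small, the cutoff equals 1 near these rays. The two speeds thus have the same rays. By Lemma 3.4(ii) and the admissibility of rays, they also have the same $T$.

Without the cutoff, admissible curves satisfy $\nu\cdot\dot y\le V(t,\nu)$, with equality on the ray with label $\nu$. Hence, for $1/2\le t<1$,

$$\max_{y\in R_t}\nu_i\cdot y=1+t+t\,c\cdot\nu_i+\eta h^{\alpha+1}S_i.$$

If $\hat T$ has error at most $\varepsilon$, then $R_{3/4-\varepsilon}\subset\{\hat T\le3/4\}\subset R_{3/4+\varepsilon}$. For fixed $c$, the output therefore determines every $\eta h^{\alpha+1}S_i$ to within $5\varepsilon/4$. Let cheap calls return $V_{c,0}$. The arguments for (4.2), its Gaussian version and (4.3) then apply for each $c$.

A fixed call lies in the support of a bump only if $t\geq1/4$ and $c$ belongs to a certain ball of radius $4h$. The calls of a non-adaptive algorithm do not depend on $c$. Averaging over uniform $c$ therefore multiplies the cost bounds of Steps 2 and 3 by a constant times $h^{-d}$. This replaces $d-1$ by $2d-1$ in both exponents and proves (b). ∎

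## 5 Conclusions

For uniformly positive speeds with a convex Hamiltonian of smoothness $\alpha\geq2$, we have determined the evaluation cost of level-set propagation up to logarithmic factors, for every noise exponent $\beta$. The optimal adaptive exponent equals the static exponent precisely when the latter is at least 2, which includes all Monte Carlo evaluations. Caustics and changes of topology do not affect it, but both adaptivity and randomization are needed to attain it.

The bounds count evaluations only. Algorithm 1 also takes $O(\varepsilon^{-(d+1)/2})$ Euler steps, which can dominate when evaluations are cheap. The constants depend on $d$, the logarithmic factors have not been optimized, and we report no numerical experiments. The results do not cover $\alpha<2$, non-convex Hamiltonians, or speeds that change sign or depend on curvature.
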